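\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Fc}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Averaged Controls and the Error of the Dual Method\\ for Dynamic Risk Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the dual method of Ruszczy\'nski and Yao converges with order $1/2$. The driver is convex, positively homogeneous and independent of time. The data are Lipschitz in the state and $\frac12$-H\"older in time, and the diffusion may be degenerate. Replacing a dual control by its average over the preceding time step, we reduce the error analysis to a telescoping sum and Gronwall's inequality. With step $\Delta$ and $k$ steps remaining, the error at the state $x$ is at most $C(1+|x|)(\Delta+k\Delta^{3/2})$, and the factor $1+|x|$ can be dropped if the drift and volatility are bounded. The bound originally stated, $Ck\Delta^{3/2}$, is false under its stated assumptions: we show by example that both corrections are necessary. We recover it exactly when the drift and volatility are bounded and the terminal cost has a Lipschitz gradient.
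\end{abstract}

\section*{Introduction}

The purpose of this paper is to give an elementary error analysis of the dual method for backward stochastic differential equations (BSDEs) with convex and positively homogeneous drivers. By the work of Coquet, Hu, M\'emin and Peng \cite{CHMP} and of Barrieu and El Karoui \cite{BE}, such equations describe coherent dynamic measures of risk, and their solutions are worst-case expectations over a family of Girsanov transformations.

Ruszczy\'nski and Yao \cite{RY} proposed to keep the Girsanov kernel constant on each of $N$ intervals of length $\Delta=T/N$, and to optimize it by dynamic programming. Their main theorem \cite[Thm.~5.1]{RY} compares the risk $v(t_i,x)$ at time $t_i=i\Delta$ with its approximation $\tilde v_i(x)$. For Lipschitz data and uniformly elliptic volatility, it asserts that
\begin{equation}\label{eq:RY}
0\le v(t_i,x)-\tilde v_i(x)\le C(N-i)\Delta^{3/2},
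\end{equation}
with $C$ independent of $N$, $i$ and $x$. In particular, the error at time $0$ is of order $\Delta^{1/2}$. Their argument derives a stochastic maximum principle, freezes the optimal control on one interval, and adds up the local errors. The first version of their paper assumed smooth data and relied also on a time-regularity estimate for the adjoint process.

For general controlled diffusions with bounded coefficients, Krylov \cite{Kr} obtained order $1/6$ for piecewise-constant policies, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $1/4$. Both proofs perturb the coefficients and mollify the value function. Reisinger, Stockinger and Zhang \cite{RSZ} reached order $1/2$ for linear-convex problems by establishing H\"older continuity of the optimal control. The analysis of Euler schemes for BSDEs by Zhang \cite{Zh} and Bouchard and Touzi \cite{BT} rests on Zhang's theorem on the time regularity of the martingale integrand $Z$.

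Our idea is to leave the regularity of the optimal control aside. We take an \emph{arbitrary} dual control and, on each interval, use its average over the preceding interval. The new control is adapted because of the delay, and feasible because the dual set is convex. It may be far from the original one, but the effects of the two controls on the state cancel in a telescoping sum. The proof needs no maximum principle, no ellipticity, no mollification, and nothing about $Z$ beyond square integrability. Both ingredients of the construction are old. Averaging over grid intervals is standard in the discretization of deterministic control systems and differential inclusions; see Dontchev and Farkhi \cite{DF} and Veliov \cite{Ve}. Delayed averages are a textbook device in the construction of the It\^o integral \cite[Ch.~6]{St}. What we add is their use to bound the error of the dual method.

The inequality \eqref{eq:RY} cannot be proved as it stands, because it is false under the assumptions of \cite[Thm.~5.1]{RY}. Under weaker assumptions, we prove
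\begin{equation}\label{eq:ours}
0\le v(t_i,x)-\tilde v_i(x)\le C\,m(x)\big(\Delta+(N-i)\Delta^{3/2}\big),
\end{equation}
where $m(x)=1$ if the drift and volatility are bounded, and $m(x)=1+|x|$ otherwise. The additional term $\Delta$ matters only near the terminal time and does not affect the order $1/2$. We show that neither this term nor the factor $m(x)$ can be removed. If the drift and volatility are bounded and the terminal cost has a Lipschitz gradient, our argument gives \eqref{eq:RY} itself.

Section \ref{s:problem} fixes the problem and the method. In section \ref{s:dual}, we write the exact and the approximate risk as values of control problems; this material is standard, and we include the proofs. Section \ref{s:averaging} contains the averaging estimate, from which the main theorem is deduced in section \ref{s:convergence}. Section \ref{s:examples}, which the proof does not use, presents the examples.

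\section{The Problem and the Dual Method}\label{s:problem}

Let $W$ be a $d$-dimensional Brownian motion on $(\varOmega,\Fc,\Pb)$, and let $\{\Fc_s\}_{s\in[0,T]}$ be its augmented filtration. For $(t,x)\in[0,T]\times\Rb^n$, consider the forward--backward system on $[t,T]$:
\begin{align}
dX_s^{t,x}&=b(s,X_s^{t,x})\,ds+\sigma(s,X_s^{t,x})\,dW_s, & X_t^{t,x}&=x,\label{eq:SDE}\\
dY_s&=-g(Z_s)\,ds+Z_s\cdot dW_s, & Y_T&=\varPhi(X_T^{t,x}).\label{eq:BSDE}
\end{align}
Here $b$ takes values in $\Rb^n$ and $\sigma$ in $\Rb^{n\times d}$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices.

\begin{assumption}\label{a:main}
For some constant $L$, the following conditions hold.
\begin{enumerate}
\item[(i)] We have $|b(0,0)|+|\sigma(0,0)|\le L$ and, for all $s,t,x,y$,
\[
|b(t,x)-b(s,y)|+|\sigma(t,x)-\sigma(s,y)|\le L\big(|x-y|+|t-s|^{1/2}\big).
\]
\item[(ii)] The terminal cost $\varPhi:\Rb^n\to\Rb$ is $L$-Lipschitz.
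\item[(iii)] The driver $g:\Rb^d\to\Rb$ is convex, positively homogeneous and $L$-Lipschitz.
\end{enumerate}
\end{assumption}

These are the conditions under which \eqref{eq:RY} is stated in \cite{RY}, with ellipticity and the requirement $n=d$ omitted. As here, the driver in the error analysis of \cite{RY} does not depend on time. Assumption \ref{a:main} is in force throughout. By (iii),
\[
g(z)=\max_{a\in A}a\cdot z,
\]
where $A=\partial g(0)$ is nonempty, convex and compact, and $|a|\le L$ on $A$.

Equation \eqref{eq:BSDE} has a unique square-integrable adapted solution \cite{PP}. The value $Y_t$ is deterministic, and it defines the risk $v(t,x)=Y_t$. With $\Delta=T/N$ and $t_j=j\Delta$, the \emph{dual method} is the recursion $\tilde v_N=\varPhi$,
\begin{equation}\label{eq:method}
\tilde v_j(x)=\max_{a\in A}\Eb\Big[\tilde v_{j+1}\big(X^{t_j,x}_{t_{j+1}}\big)\exp\Big(a\cdot(W_{t_{j+1}}-W_{t_j})-\frac{\Delta}{2}|a|^2\Big)\Big].
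\end{equation}

We set $m(x)=1$ if $b$ and $\sigma$ are bounded, and $m(x)=1+|x|$ otherwise. The letter $C$ denotes constants that may change from line to line. They depend only on $T$ and $L$, on the bounds for $b$ and $\sigma$ in the bounded case, and on the Lipschitz constant of $\nabla\varPhi$ when one is assumed to exist.

\section{Two Control Problems}\label{s:dual}

Fix $i<N$ and $x\in\Rb^n$, and write $X=X^{t_i,x}$. A \emph{control} is a progressively measurable $A$-valued process $\mu$ on $[t_i,T]$. It defines the probability measure
\[
d\Qb^\mu=\varGamma^\mu\,d\Pb,\qquad \varGamma^\mu=\exp\Big(\int_{t_i}^T\mu_s\cdot dW_s-\frac12\int_{t_i}^T|\mu_s|^2\,ds\Big),
\]
whose expectation we denote by $\Eb^\mu$. Since $\mu$ is bounded, $\varGamma^\mu$ is square integrable. By Girsanov's theorem, $B_s=W_s-W_{t_i}-\int_{t_i}^s\mu_r\,dr$ is an $\{\Fc_s\}$-Brownian motion on $[t_i,T]$ under $\Qb^\mu$, and
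\begin{equation}\label{eq:X}
dX_s=\big[b(s,X_s)+\sigma(s,X_s)\mu_s\big]\,ds+\sigma(s,X_s)\,dB_s,\qquad X_{t_i}=x.
\end{equation}
We shall use the fact that a continuous function on $\Rb^k\times A$ has a maximizer over $A$ that is a Borel function of the first argument \cite[Prop.~7.33]{BS}.

The first lemma is the familiar dual representation of the risk \cite{BE}.

\begin{lemma}\label{l:dual}
We have $v(t_i,x)=\max_\mu\Eb^\mu[\varPhi(X_T)]$, where $\mu$ ranges over all controls.
\end{lemma}

\begin{proof}
In terms of $B$, equation \eqref{eq:BSDE} reads
\[
v(t_i,x)=\varPhi(X_T)+\int_{t_i}^T\big(g(Z_s)-\mu_s\cdot Z_s\big)\,ds-\int_{t_i}^TZ_s\cdot dB_s.
\]
By the Cauchy--Schwarz inequality, $\Eb^\mu\big[(\int_{t_i}^T|Z_s|^2ds)^{1/2}\big]<\infty$, so the stochastic integral has mean zero under $\Qb^\mu$. The first integrand is nonnegative, and it vanishes if $\mu_s$ is chosen to maximize $a\cdot Z_s$ over $A$.
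\end{proof}

Now let $a_j$, $j=i,\dots,N-1$, be $\Fc_{t_j}$-measurable random elements of $A$, and put $\bar\mu_s=a_j$ for $s\in[t_j,t_{j+1})$. Keeping the measure $\Qb^\mu$ and the Brownian motion $B$, we define $\bar X$ by
\begin{equation}\label{eq:Xbar}
d\bar X_s=\big[b(s,\bar X_s)+\sigma(s,\bar X_s)\bar\mu_s\big]\,ds+\sigma(s,\bar X_s)\,dB_s,\qquad \bar X_{t_i}=x.
\end{equation}
The coefficients are uniformly Lipschitz, so there is a unique solution, and its second moments are bounded on $[t_i,T]$.

\begin{lemma}\label{l:dp}
For all such $\mu$ and $\bar\mu$, we have $\Eb^\mu[\varPhi(\bar X_T)]\le\tilde v_i(x)$. Moreover, $\tilde v_i(x)=\Eb^\mu[\varPhi(X_T)]$ for a control of the form $\mu_s=\alpha_j(X_{t_j})$, $s\in[t_j,t_{j+1})$, with Borel functions $\alpha_j:\Rb^n\to A$.
\end{lemma}

\begin{proof}
Let $U_j(y,a)$ be the value at time $t_{j+1}$ of the solution of
\[
dU_s=\big[b(s,U_s)+\sigma(s,U_s)a\big]\,ds+\sigma(s,U_s)\,dW_s,\qquad U_{t_j}=y.
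\]
By Girsanov's theorem and uniqueness in law, \eqref{eq:method} says that
\[
\tilde v_j(y)=\max_{a\in A}q_j(y,a),\qquad q_j(y,a)=\Eb\big[\tilde v_{j+1}(U_j(y,a))\big].
\]
In the mean-square sense, $U_j$ is continuous in $(y,a)$ and Lipschitz in $y$ uniformly in $a$. By backward induction, $\tilde v_j$ is Lipschitz and $q_j$ is continuous. Let $\alpha_j(y)$ be a Borel maximizer of $q_j(y,\cdot)$.

Under $\Qb^\mu$, the increments of $B$ after $t_j$ are independent of $\Fc_{t_j}$. Hence
\[
\Eb^\mu\big[\tilde v_{j+1}(\bar X_{t_{j+1}})\,\big|\,\Fc_{t_j}\big]=q_j(\bar X_{t_j},a_j)\le\tilde v_j(\bar X_{t_j}).
\]
Taking expectations for $j=i,\dots,N-1$ proves the first claim. If $\mu_s=\bar\mu_s=\alpha_j(X_{t_j})$ on $[t_j,t_{j+1})$, then $\bar X=X$ and equality holds at each step.
\end{proof}

\section{Error Estimates for Averaged Controls}\label{s:averaging}

Let $\mu$ be any control. We choose a deterministic $a_i\in A$ and set
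\begin{equation}\label{eq:average}
a_{j+1}=\frac1\Delta\int_{t_j}^{t_{j+1}}\mu_r\,dr,\qquad j=i,\dots,N-1.
\end{equation}
Each $a_j$ is $\Fc_{t_j}$-measurable, and it belongs to $A$ because $A$ is closed and convex. Let $\bar X$ be the corresponding solution of \eqref{eq:Xbar}. The last average $a_N$ is not used as a control, but it appears in the estimates.

In this section, $\|\cdot\|$ is the norm of $L^2(\Qb^\mu)$, and we abbreviate
\[
\sigma_s=\sigma(s,X_s),\qquad m=m(x),\qquad \tau=(N-i)\Delta,\qquad \varepsilon=\Delta+\tau\Delta^{1/2}.
\]
The coefficients of \eqref{eq:X} grow at most linearly, uniformly in $\mu$. By the It\^o isometry and Gronwall's inequality, $\|X_s\|\le C(1+|x|)$, and therefore
\begin{equation}\label{eq:moments}
\|\sigma_s\|\le Cm,\qquad \|X_s-X_r\|+\|\sigma_s-\sigma_r\|\le Cm\,|s-r|^{1/2}.
\end{equation}
When $b$ and $\sigma$ are bounded, \eqref{eq:moments} with $m=1$ follows directly from the isometry.

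\begin{lemma}\label{l:key}
For all $s\in[t_i,T]$, we have $\|X_s-\bar X_s\|\le Cm\varepsilon$.
\end{lemma}

\begin{proof}
Put $I_s=\int_{t_i}^s\sigma_r(\mu_r-\bar\mu_r)\,dr$. By \eqref{eq:average},
\begin{align*}
I_{t_{j+1}}-I_{t_j}&=\Delta\big(\sigma_{t_{j+1}}a_{j+1}-\sigma_{t_j}a_j\big)\\
&\quad+\int_{t_j}^{t_{j+1}}\big[(\sigma_r-\sigma_{t_{j+1}})\mu_r-(\sigma_r-\sigma_{t_j})a_j\big]\,dr.
\end{align*}
The first terms telescope, and by \eqref{eq:moments} each integral has norm at most $Cm\Delta^{3/2}$. Thus
\begin{equation}\label{eq:telescope}
\big\|I_{t_k}-\Delta(\sigma_{t_k}a_k-\sigma_{t_i}a_i)\big\|\le Cm\tau\Delta^{1/2},\qquad k=i,\dots,N.
\end{equation}
The boundary term in \eqref{eq:telescope} has norm at most $Cm\Delta$, and so does $I_s-I_{t_k}$ for $s\in[t_k,t_{k+1}]$. Consequently, $\|I_s\|\le Cm\varepsilon$ for all $s$.

Let $D=X-\bar X$. Subtracting \eqref{eq:Xbar} from \eqref{eq:X} gives
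\begin{align*}
D_s-I_s&=\int_{t_i}^s\big[b(r,X_r)-b(r,\bar X_r)+(\sigma_r-\sigma(r,\bar X_r))\bar\mu_r\big]\,dr\\
&\quad+\int_{t_i}^s\big[\sigma_r-\sigma(r,\bar X_r)\big]\,dB_r.
\end{align*}
Both integrands are bounded by $C|D_r|$, so
\begin{equation}\label{eq:D}
\|D_s-I_s\|^2\le C\int_{t_i}^s\|D_r\|^2\,dr.
\end{equation}
Hence $\|D_s\|^2\le Cm^2\varepsilon^2+C\int_{t_i}^s\|D_r\|^2\,dr$, and Gronwall's inequality completes the proof.
\end{proof}

Lemma \ref{l:key} is all that is needed for \eqref{eq:ours}. The term $\Delta$ in $\varepsilon$ is the price of the delay. For a smooth terminal cost, a good choice of the first control $a_i$ removes it.

\begin{lemma}\label{l:smooth}
Suppose $\nabla\varPhi$ exists and is Lipschitz, and let $a_i$ maximize $\nabla\varPhi(x)\cdot\sigma(t_i,x)a$ over $a\in A$. Then
\[
\Eb^\mu\big[\varPhi(X_T)-\varPhi(\bar X_T)\big]\le Cm^2\tau\Delta^{1/2}.
\]
\end{lemma}

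\begin{proof}
Since $\Delta\le\tau\le T$, we have $\varepsilon\le C(\tau\Delta)^{1/2}$, and so
\begin{equation}\label{eq:eps}
\varepsilon\tau^{1/2}+\varepsilon^2\le C\tau\Delta^{1/2}.
\end{equation}
By \eqref{eq:D} and Lemma \ref{l:key}, $\|D_T-I_T\|\le Cm\varepsilon\tau^{1/2}$. By \eqref{eq:moments}, the same bound holds for $\Delta\|(\sigma_T-\sigma_{t_i})a_N\|$. Together with \eqref{eq:telescope} and \eqref{eq:eps}, this gives
\[
D_T=\Delta\,\sigma(t_i,x)(a_N-a_i)+R,\qquad \|R\|\le Cm\tau\Delta^{1/2}.
\]
As $a_N\in A$, the choice of $a_i$ implies $\nabla\varPhi(x)\cdot D_T\le L|R|$. Therefore
\begin{align*}
\varPhi(X_T)-\varPhi(\bar X_T)&=\int_0^1\nabla\varPhi(X_T-\theta D_T)\cdot D_T\,d\theta\\
&\le L|R|+C|D_T|\big(|X_T-x|+|D_T|\big).
\end{align*}
By Lemma \ref{l:key} and \eqref{eq:moments}, the last term has expectation at most $Cm^2(\varepsilon\tau^{1/2}+\varepsilon^2)$. We conclude by \eqref{eq:eps}.
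\end{proof}

\section{Convergence of the Dynamic Programming Scheme}\label{s:convergence}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:main} hold. Put $m(x)=1$ if $b$ and $\sigma$ are bounded, and $m(x)=1+|x|$ otherwise. There is a constant $C$ such that, for all $N$, all $i=0,\dots,N$, and all $x\in\Rb^n$,
\begin{equation}\label{eq:main}
0\le v(t_i,x)-\tilde v_i(x)\le C\,m(x)\big(\Delta+(N-i)\Delta^{3/2}\big).
\end{equation}
In particular, $0\le v(0,x)-\tilde v_0(x)\le C\,m(x)\,T\Delta^{1/2}$. If, in addition, $\varPhi$ has a Lipschitz gradient, then also
\begin{equation}\label{eq:main-smooth}
0\le v(t_i,x)-\tilde v_i(x)\le C\,m(x)^2(N-i)\Delta^{3/2}.
\end{equation}
\end{theorem}

\begin{proof}
The error vanishes for $i=N$, so let $i<N$. By Lemma \ref{l:dual} and the second claim of Lemma \ref{l:dp}, the error is nonnegative. Let $\mu$ attain the maximum in Lemma \ref{l:dual}, and average it as in \eqref{eq:average}. The first claim of Lemma \ref{l:dp} yields
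\[
v(t_i,x)-\tilde v_i(x)\le\Eb^\mu\big[\varPhi(X_T)-\varPhi(\bar X_T)\big].
\]
The right-hand side is at most $L\|X_T-\bar X_T\|$, so Lemma \ref{l:key} gives \eqref{eq:main}. For $i=0$, use $N\Delta=T$ and $\Delta\le T^{1/2}\Delta^{1/2}$. Lemma \ref{l:smooth} gives \eqref{eq:main-smooth}.
\end{proof}

\begin{remark}\label{r:range}
Suppose $b$ and $\sigma$ are bounded. For any fixed $\delta>0$, the bound \eqref{eq:main} implies \eqref{eq:RY}, with constant $C(1+1/\delta)$, at all indices satisfying $(N-i)\Delta^{1/2}\ge\delta$. If $\nabla\varPhi$ is Lipschitz, \eqref{eq:main-smooth} is exactly \eqref{eq:RY} at all indices. This includes the case of bounded $b,\sigma,\varPhi\in C_b^2$ from the first version of \cite{RY}.
\end{remark}

\section{Examples}\label{s:examples}

We now show that the differences between \eqref{eq:main} and \eqref{eq:RY} cannot be avoided. Let $T=1$, $n=d=2$, $\lambda\in\{0,1\}$, and
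\begin{equation}\label{eq:example}
b=0,\qquad \sigma(x)=\diag\big(1+\lambda|x_2|,\,1\big),\qquad g(z)=|z_1|,\qquad \varPhi(x)=|x_1|.
\end{equation}
These data satisfy Assumption \ref{a:main} and $\sigma\sigma^\top\ge\mathbb{I}$, hence all the assumptions of \cite[Thm.~5.1]{RY}.

\begin{proposition}\label{p:lower}
For the data \eqref{eq:example}, all $N$, all $i<N$, and all $x=(0,y)$,
\[
v(t_i,x)-\tilde v_i(x)\ge\frac{(1+\lambda|y|)\Delta}{32e}-3\lambda.
\]
\end{proposition}

\begin{proof}
Here $A=[-1,1]\times\{0\}$, and we identify a control $\nu$ with its first coordinate. Both $(\varGamma^\nu)^2$ and $1/\varGamma^\nu$ are of the form $\exp(\int\nu_s^2\,ds)$ times a Girsanov density, so their $\Pb$-expectations are at most $e$. Put $\xi_s=W^{(1)}_s-W^{(1)}_{t_i}$. Under $\Pb$, the random variable
\[
X^{(1)}_1-(1+\lambda|y|)\xi_1=\lambda\int_{t_i}^1\big(|X^{(2)}_s|-|y|\big)\,dW^{(1)}_s
\]
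has second moment at most $\lambda^2/2$. Thus, for every $\nu$, the numbers $\Eb^\nu[\varPhi(X_1)]$ and $(1+\lambda|y|)\Eb^\nu|\xi_1|$ differ by at most $\lambda(e/2)^{1/2}\le3\lambda/2$. Let $\hat\mu_s=\sgn\xi_s$, and let $\mu$ be the piecewise-constant control attaining $\tilde v_i(x)$ in Lemma \ref{l:dp}. By Lemma \ref{l:dual}, it suffices to prove that
\begin{equation}\label{eq:gap}
\Eb^{\hat\mu}|\xi_1|-\Eb^{\mu}|\xi_1|\ge\frac{\Delta}{32e}.
\end{equation}
The facts about Brownian motion used below can be found in \cite[Chs.~III, VI, XII]{RevYor}.

For any control $\nu$, Tanaka's formula gives
\[
|\xi_s|=\beta_s+\int_{t_i}^s\nu_r\sgn\xi_r\,dr+\ell_s,
\]
where $\beta_s=\int_{t_i}^s\sgn\xi_r\,dB^{(1)}_r$ is a Brownian motion under $\Qb^\nu$, and the local time $\ell$ increases only when $\xi=0$. The $\Qb^\nu$-expectation of
\[
M=\max_{t_i\le s\le1}\big(\beta_1-\beta_s+1-s\big)
\]
does not depend on $\nu$. For $\nu=\hat\mu$, Skorokhod's reflection lemma gives $|\xi_1|=M$. For $\nu=\mu$, let $\gamma$ be the last zero of $\xi$ in $[t_i,1]$. Since $\ell_1=\ell_\gamma$,
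\[
|\xi_1|=\beta_1-\beta_\gamma+\int_\gamma^1\mu_r\sgn\xi_1\,dr\le M-\int_\gamma^1\big(1-\mu_r\sgn\xi_1\big)\,dr.
\]
Let $G$ be the event that $\gamma$ lies in the first half of its grid interval and $\mu_\gamma\xi_1\le0$. The last integral is nonnegative, and on $G$ it is at least $\Delta/2$. The left-hand side of \eqref{eq:gap} is therefore at least $\frac{\Delta}{2}\Qb^\mu(G)$.

Under $\Pb$, the time $\gamma$ has the arcsine law, which is symmetric about the midpoint of $[t_i,1]$. This symmetry exchanges the first and second halves of the grid intervals, so $\gamma$ lies in a first half with probability $1/2$. Changing the sign of $\xi$ after $\gamma$ preserves the law of $(\xi,W^{(2)})$ and reverses the sign of $\xi_1$. It changes neither $\gamma$ nor $\mu_\gamma$, because $\mu_\gamma$ is determined by the paths up to the grid point preceding $\gamma$. Hence $\Pb(G)\ge1/4$. By the Cauchy--Schwarz inequality,
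\[
\tfrac1{16}\le\Pb(G)^2\le\Qb^\mu(G)\,\Eb\big[1/\varGamma^\mu\big]\le e\,\Qb^\mu(G),
\]
and \eqref{eq:gap} follows.
\end{proof}

For $\lambda=0$, the coefficients are constant, and the error at $x=0$ is at least $\Delta/(32e)$ for every $i<N$. Thus \eqref{eq:RY} fails along every sequence of indices $i<N$ with $(N-i)\Delta^{1/2}\to0$, for instance $i=N-1$. For a Lipschitz terminal cost, the range in Remark \ref{r:range} therefore cannot be enlarged. For $\lambda=1$, the error grows linearly in $|x|$ for every $N$ and every $i<N$, including $i=0$. Hence the factor $m(x)$ in \eqref{eq:main} is also necessary.

\begin{remark}
The case $\lambda=0$, $i=N-1$ also contradicts the one-step estimate of order $\Delta^{3/2}$ in \cite{RY}. The gap is in the last display of the proof of Lemma~4.1 there. Its two Cauchy--Schwarz factors are each of order $\Delta^{1/2}$, which yields only the order $\Delta$.
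\end{remark}

\begin{remark}
The term $(N-i)\Delta^{3/2}$ is sharp as well, among bounds whose constant depends only on $T$, $L$ and the bounds for $b$ and $\sigma$. Take $T=1$, $n=d=2$, $b=0$, $g(z)=|z_2|$, $\varPhi(x)=x_1$, and
\[
\sigma(t)=\begin{bmatrix}1&w(t)\\0&1\end{bmatrix},\qquad w(t)=\Delta^{1/2}\sin(2\pi t/\Delta).
\]
These data depend on $N$, but $|w|\le1$ and $|w(t)-w(s)|\le2\sqrt\pi\,|t-s|^{1/2}$ for every $N$. Since $w$ integrates to zero over each grid interval, $\tilde v_i(x)=x_1$. On the other hand, Lemma \ref{l:dual} gives
\[
v(t_i,x)=x_1+\int_{t_i}^1|w(s)|\,ds=x_1+\frac2\pi(N-i)\Delta^{3/2}.
\]
\end{remark}

\end{document}
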